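# Sharp Query Complexity of Constrained and Unconstrained Discounted Control of Piecewise Deterministic Markov Processes with Rare Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many simulator queries are needed to solve a discounted control problem for a piecewise deterministic Markov process. The jump intensity and the transition measure, but not the flow, are controlled through $m$ actions, one of which is passive. The dimension is arbitrary. The data are Borel, the intensity and the costs are bounded, and a standard nonexplosion condition holds. Costs are nonnegative and normalized so that remaining passive costs at most one. Let $H$ bound the expected discounted number of opportunities to act. For the unconstrained problem, suppose that from every state an optimal stationary strategy uses on average at most $L$ of them, with $1\le L\le H$. For small $\varepsilon$, computing the value within $\varepsilon$ then takes $(mH/L)^{\Theta(L\log(1/\varepsilon))}$ queries in the worst case. As $H/L\to\infty$, the optimal exponent of $1/\varepsilon$ is $(1+o(1))\log(mH/L)/\log(1+1/L)$. We also treat the problem whose only constraint is a budget $B$ on the expected discounted number of interventions. For fixed $m$, $B$, and $\varepsilon<1/2$, with $B/(2\varepsilon)$ not an integer, its worst-case complexity is $H^{\lceil B/(2\varepsilon)\rceil+o(1)}$ as $H\to\infty$. Upper bounds are given for further constraints, up to a tolerance in those constraints.

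**Key words.** piecewise deterministic Markov process, discounted cost, constrained control, query complexity, multilevel Monte Carlo

**AMS subject classifications.** Primary, 90C40; Secondary, 60J25, 65C05, 68Q25

## 1. Introduction

A piecewise deterministic Markov process (PDMP) [7] follows a flow $\phi$ between jumps. Jumps occur at rate $\lambda$ or are forced at the boundary, and the new position is drawn from a kernel $Q$. Costa, Dufour, and Piunovskiy [6] studied discounted problems in which the control acts on $\lambda$ and $Q$ only. They characterized the unconstrained value by an optimality equation and the constrained value by an infinite dimensional linear program (LP).

The goal of this paper is to determine what it costs to compute these values, in any dimension and without regularity, when the action set is finite. If the intensity is bounded by $K$, the discount rate is $\alpha$, and there is no boundary, the controller has $H=K/\alpha$ discounted opportunities to act. In maintenance or treatment models an ordered intervention takes effect quickly, so $H$ is large, while the number $L$ of interventions worth making is small. The question is which of these two numbers governs the difficulty.

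For the unconstrained case, one established numerical approach to PDMPs quantizes the state space [8]. See [4] for the links with Markov decision processes. In discrete time, sparse sampling [14] has a cost that is independent of the state space but superpolynomial in $1/\varepsilon$. Polynomial bounds under additional conditions appear in [11]. Beck, Jentzen, Kleinberg, and Kruse [1] obtained a polynomial bound for all finite action sets, and the cost of this single-state problem is studied further in [16, 17]. For a uniformized PDMP, the guarantee of [1] requires of order $H\log(1/\varepsilon)$ nested iterations, so its exponent grows at least linearly in $H$. For a single intervention, that is, optimal stopping with horizon $T$, Goldberg and Chen [10] use $e^{O(\varepsilon^{-2})}T^{O(1/\varepsilon)}$ samples.

Our main result for the unconstrained case is Theorem 5.4. Over the models satisfying Assumptions A–C, with $1\le L\le H$, the optimal exponent of $1/\varepsilon$ has order $L\log(mH/L)$. As $H/L\to\infty$ it equals
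$$(1+o(1))\,\frac{\log(mH/L)}{\log(1+1/L)}.$$
The intensity bound thus enters the exponent only through its logarithm, even though each intervention may change the future dynamics arbitrarily. Proposition 5.5 gives a uniformly $\varepsilon$-optimal stationary strategy with the same bounds on the exponent.

For the constrained case, the LP formulations of [5, 6] do not address complexity, and the simulation method of [3] concerns an information process that the decisions do not affect. Theorem 6.2 extends our polynomial bound to the LP of [6], up to a tolerance in the constraints, when the bound $L$ holds for all convex combinations of the costs. Theorem 6.3 considers a budget $B$ on the expected number of interventions from the initial state. When this is the only constraint, $\varepsilon<1/2$, and $B/(2\varepsilon)$ is not an integer, the complexity is $H^{\lceil B/(2\varepsilon)\rceil+o(1)}$. The degree in $H$ is therefore of order $1/\varepsilon$ under a budget, whereas it is $O(\log(1/\varepsilon))$ under a fixed charge per intervention.

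Both results rest on Proposition 4.6. It shows that optimal stopping over $h$ opportunities multiplies the cost of estimating the payoff by only $h^{1+o(1)}$, in a form that can be iterated. The proof discards all but a bounded expected number of opportunities by a last-visit test, and it applies this test to a sequence of residual problems.

Several ingredients are known. These are uniformization (see [6, 12]), multilevel Monte Carlo [9, 13], the upward biased tree estimator [2, 14], and the general idea of reducing the error in phases by recentering at the current approximation [15]. The lower bounds adapt the hidden-leaf argument of [14]. The results concern worst-case numbers of queries. The constants are very large, and no practical efficiency is claimed.

Section 2 presents the model, and section 3 the problems and assumptions. Section 4 contains the preliminary results. Sections 5 and 6 treat the unconstrained and constrained cases.

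## 2. The controlled PDMP

Logarithms are natural. The letter $C$ without a subscript denotes an absolute constant that may change from line to line. All functions and kernels are Borel.

### 2.1. Parameters of the model

We use the model of [6] with finitely many actions.

- The state space $\mathbf X\subset\mathbb R^d$ is open, and $\phi$ is the flow of a Lipschitz vector field.
- $\mathbf\Xi$ is the part of $\partial\mathbf X$ reached by the flow, $t^*(x)$ is the time needed to reach it, and $\overline{\mathbf X}=\mathbf X\cup\mathbf\Xi$.
- The actions at each point of $\overline{\mathbf X}$ are labeled $0,\dots,m-1$, with $m\ge2$. Action $0$ is called *passive*, and the others are *interventions*. Where fewer actions are available, the data of action $0$ are repeated.
- $\lambda(x,a)$ is the jump intensity on $\mathbf X$. The probability $Q(\cdot|y,a)$ on $\mathbf X$ is the law of the position after a jump from $y\in\overline{\mathbf X}$.

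The process may jump under the passive action.

### 2.2. Admissible strategies and occupation measures

Let $\mathcal U$ be the class of randomized history-dependent strategies of [6, section 2.3]. Such a strategy predictably chooses a law on the actions, with respect to which $\lambda Q$ and the boundary kernel are averaged. It is *stationary* if this law is a function of the current position.

For $u\in\mathcal U$ and an initial state $x\in\mathbf X$, let $\eta^g_{u,x}$ be the expected time spent in a set of state-action pairs, discounted at rate $\alpha>0$. Let $\eta^i_{u,x}$ be the expected discounted number of boundary hits in such a set. Given a bound $K>0$ on $\lambda$, put
$$\nu_{u,x}=K\eta^g_{u,x}+\eta^i_{u,x}.$$
This measure counts the discounted *opportunities* to act, namely the boundary hits and the rings of a Poisson clock of rate $K$.

### 2.3. The chain of opportunities

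For bounded $V$ on $\overline{\mathbf X}$, define
$$FV(x)=\int_0^{t^*(x)}Ke^{-(K+\alpha)t}V(\phi(x,t))\,dt+e^{-(K+\alpha)t^*(x)}V(\phi(x,t^*(x))),$$
where the last term is zero if $t^*(x)=\infty$. Let
$$\widetilde Q_a(\cdot|y)=\frac{\lambda(y,a)}{K}Q(\cdot|y,a)+\Big(1-\frac{\lambda(y,a)}{K}\Big)\delta_y\quad\text{for }y\in\mathbf X,$$
and $\widetilde Q_a(\cdot|y)=Q(\cdot|y,a)$ for $y\in\mathbf\Xi$.

The substochastic kernels $P_a=\widetilde Q_aF$ define a controlled chain on $\overline{\mathbf X}$. Missing mass goes to a cemetery $\dagger$, where all functions vanish. We use the word *policy* for a control of this chain, possibly randomized and history-dependent.

## 3. Optimization problems and assumptions

### 3.1. Formulation of the problems

For $j=0,\dots,p$, let $C_j^g$ be a running cost and $C_j^i$ a boundary cost. Put $c_j=C_j^g/K$ on $\mathbf X$ and $c_j=C_j^i$ on $\mathbf\Xi$. The discounted criteria and the *activity* of a strategy are
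$$\mathcal V_j(u,x)=\int c_j\,d\nu_{u,x},\qquad \mathcal N(u,x)=\nu_{u,x}(\{a\ne0\}).$$
If interventions have intensity $K$, the activity is the expected discounted number of jumps made under an intervention.

The unconstrained value is $W(x)=\inf_{u\in\mathcal U}\mathcal V_0(u,x)$. For an initial state $x_0$ and bounds $B_1,\dots,B_p$, put
$$\operatorname{val}(\varepsilon)=\inf\{\mathcal V_0(u,x_0):\ u\in\mathcal U,\ \mathcal V_j(u,x_0)\le B_j+\varepsilon,\ 1\le j\le p\}.$$
The constrained value is $\operatorname{val}(0)$. Under Assumptions A and B below, it is also the value of the LP of [6, Theorem 6.14(i)]. We write $\operatorname{val}_B(\varepsilon)$ when the exact constraint $\mathcal N(u,x_0)\le B$ is added.

**Definition 3.1.** *A query returns one value of $\phi$, $t^*$, $\lambda$, or a cost function, or one independent sample from $Q(\cdot|y,a)$, at arguments chosen by the algorithm. An algorithm is given $x_0$ and the numerical parameters. It estimates a number within $\varepsilon$ if its error is at most $\varepsilon$ with probability at least $3/4$. Its cost on a class of models is the supremum of its expected number of queries.*

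One transition of the chain takes at most $C$ queries. Every call to a subroutine uses fresh randomness. Hence, by Wald's identity, bounds on the expected number of calls and on the expected cost per call may be multiplied.

### 3.2. Assumptions

**Assumption A.**

- (A1) $\lambda\le K$.
- (A2) There are $\varepsilon_1>0$ and $\varepsilon_2<1$ such that $Q(\{t^*>\varepsilon_1\}|z,a)\ge1-\varepsilon_2$ for all $z\in\mathbf\Xi$ and all $a$.
- (A3) The total mass of $\nu_{u,x}$ is at most $H$ for all $u$ and $x$, where $H\ge1$.

By [6, Lemma 4.1], (A1) and (A2) imply (A3) for some finite $H$. Without a boundary the mass equals $K/\alpha$.

**Assumption B.** For each $j$, $0\le c_j\le1$ and $\sum_{t\ge0}P_0^tc_j(\cdot,0)\le1$.

For bounded nonnegative costs, Assumption B is a choice of units, by Lemma 4.1 below. Assumptions A and B are in force throughout.

**Assumption C.** There is a nonrandomized stationary strategy $f$ with $\mathcal V_0(f,x)=W(x)$ and $\mathcal N(f,x)\le L$ for every $x\in\mathbf X$. Here $1\le L\le H$.

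*Remark* 3.2. An optimal $f$ exists by Lemma 4.1 and dynamic programming with finitely many actions. So Assumption C always holds with $L=H$. It holds with a given $L$ if $c_0(y,a)\ge1/L$ for all $a\neq0$, because $W\le1$.

## 4. Preliminary results

Lemma 4.1 transfers the problems to the chain, and Lemma 4.3 collects standard estimation rules. Lemmas 4.4 and 4.5 then lead to the key Proposition 4.6.

**Lemma 4.1.** *For every bounded $V$, every $u\in\mathcal U$, and every $x\in\mathbf X$,*
$$\int\big[V(y)-P_aV(y)\big]\,\nu_{u,x}(dy,da)=FV(x).\tag{1}$$
*Under any policy, the chain has expected lifetime at most $H$ when started from $F(\cdot|x)$, and at most $H+1$ when started from a point. The measures $\nu_{u,x}$ are exactly the occupation measures of the chain started from $F(\cdot|x)$. A stationary strategy corresponds to the stationary policy with the same kernel.*

*Proof.* Let $w$ be bounded and absolutely continuous along the flow, with bounded derivative $\mathcal Xw$. Theorem 6.7(i) of [6] states that, under (A1) and (A2),
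$$w(x)=\int\big[\alpha w-\mathcal Xw-\lambda(Qw-w)\big]d\eta^g_{u,x}+\int\big[w-Qw\big]d\eta^i_{u,x}.$$
The function $w=FV$ satisfies $\mathcal Xw=(K+\alpha)w-KV$ on $\mathbf X$ and $w=V$ on $\mathbf\Xi$ [6, Lemma 5.1]. Substitution gives (1).

Let $N_0=0$ and $N_{k+1}=1+\max_aP_aN_k$. This sequence increases, so a maximizing selector $f$ satisfies $N_{k+1}-P_fN_{k+1}\le1$. Applying (1) with $u=f$ gives $FN_{k+1}\le H$. This proves both lifetime bounds.

Finally, let a finite measure $\nu$ satisfy (1), and disintegrate it as $\widehat\nu(dy)\pi(da|y)$. For bounded $c$, take $V=\sum_tP_\pi^tc_\pi$, where the subscript denotes averaging under $\pi$. Then (1) gives $\int c\,d\nu=FV(x)$. Hence $\nu$ is the occupation measure of the stationary policy $\pi$. This applies to every $\nu_{u,x}$, including that of the stationary strategy $\pi$, and to the occupation measure of every policy. ∎

**Definition 4.2.** *Let $\Gamma\ge1$ and $\beta\ge3$. A function $f$ is $(\Gamma,\beta)$-computable if, for each $\varepsilon\in\,]0,1]$, some procedure maps any $y$ to a random number $Z$ with $\mathbb E|Z-f(y)|^2\le\varepsilon^2$, using on average at most $\Gamma\varepsilon^{-\beta}$ queries.*

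**Lemma 4.3.** *Let $f,f_1,\dots,f_k$ be $(\Gamma,\beta)$-computable, with values in $[-2,2]$.*

(i) *For $\varepsilon\le1$ and $\kappa\le1/2$, one can obtain $f(y)$ with error at most $\varepsilon$, except with probability $\kappa$, using $C^\beta\log(1/\kappa)\Gamma\varepsilon^{-\beta}$ queries.*

(ii) *The function $(f_1-f_2)/2$ is $(2\Gamma,\beta)$-computable, and $\min_if_i$ is $(C^\beta k\log(2k)\Gamma,\beta)$-computable.*

(iii) *Suppose that $\Gamma$ queries suffice on average to draw, given $y$, a pair $(\zeta,Y)$ with $\mathbb E\zeta^2\le2$. Then $y\mapsto\mathbb E[\zeta+f(Y)]$ is $(C^\beta\Gamma,\beta)$-computable.*

*Proof.* Take the median of an odd number $l$ of independent estimates with root mean square error $\varepsilon$. Its error exceeds $t\varepsilon$ with probability at most $(2/t)^l$. Taking $t=4$ and rescaling $\varepsilon$ gives (i).

If $l\ge3+\log_2k$, the largest of $k$ such errors exceeds $t\varepsilon$ with probability at most $(2/t)^3$ for $t\ge4$. Its $L^2$ norm is therefore at most $C\varepsilon$. This proves the second claim in (ii), and the first is immediate.

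For (iii), choose $I$ with $\varepsilon/4<2^{-I}\le\varepsilon/2$. Let $Z_i$ estimate $f(Y)$ with root mean square error $2^{-i}$. Put $D_0=\zeta+Z_0$ and $D_i=Z_i-Z_{i-1}$, using the same $Y$ in both terms. Then $\|D_i\|_2\le5\cdot2^{-i}$.

Average $\lceil C2^{5(I-i)/2}\rceil$ independent copies of $D_i$, and sum over $i\le I$. The bias is at most $\varepsilon/2$, and the variance is at most $\varepsilon^2/4$ if $C$ is large. Since $\beta\ge3$, the cost is at most $C\Gamma\sum_{i\le I}2^{5(I-i)/2}2^{i\beta}\le C\Gamma2^{I\beta}$. ∎

Consider now a *stopping problem with offers*. At a state $y$, an offer $G\in[-1,1]$ is drawn from a law depending on $y$. If it is declined, an independent draw either ends the process with a payoff in $[-1,1]$ or moves it to a new state. Let $S$ be the substochastic kernel of the moves, and let $\rho(y)$ be the expected payoff from ending at this step. Suppose that
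$$\sum_{t\ge0}S^t1\le h.\tag{2}$$
The maximal expected payoff $v$ is the unique bounded solution of $v(y)=\mathbb E\max\{G,\rho(y)+Sv(y)\}$.

**Lemma 4.4.** *For each integer $k\ge1$ there is a procedure with output in $[-1,1]$ whose mean $w(y)$ satisfies*
$$|w-v|\le3/k,\qquad w\ge\rho+Sw.$$
*It uses on average at most $he^{Ck^4}$ draws.*

*Proof.* Round the offers down to multiples of $1/k$. This lowers the value by at most $1/k$ and leaves at most $3k$ levels.

(a) *The last-visit test.* Let $e(y,z)$ be the probability that, after declining at $y$ and never stopping, no later offer equals $z$. To test an offer $z$ at $y$, simulate $k$ independent continuations from $y$. Run each until it meets another offer $z$ or ends. *Retain* the offer if at least one continuation ends first. The probability of retention is $1-(1-e)^k$, and
$$ke(1-e)^k\le1-(1-e)^k\le ke.\tag{3}$$

Test every offer of an unstopped trajectory $(Y_t,G_t)$. Each level has at most one last visit, so $\mathbb E\sum_te(Y_t,G_t)\le3k$. By (3), the expected number of retained offers is at most $3k^2$.

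A test continuation has the same conditional law as the stretch of the trajectory up to the next offer of the same level, or up to its end. For each level these stretches are disjoint. Hence the trajectory and all its tests use on average at most $2h(1+3k^2)$ draws.

Let $v^\circ$ be the value when only retained offers may be accepted. The tests are an independent randomization, so $v^\circ\le v$. For a lower bound, follow an optimal rule for the rounded problem until it would accept some level $z$. From that time on, accept the first retained offer of level $z$.

This rule fails only if the last offer of level $z$ is reached and is not retained. At each offer of level $z$ that is reached, failure has conditional probability $e(1-e)^k$. By (3), this is at most $1/k$ times the conditional probability of acceptance there. Summing over time, the probability of failure is at most $1/k$. A failure loses at most $2$, so
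$$v-3/k\le v^\circ\le v.$$

(b) *The tree estimator.* Put $J=3k^3$ and $N=J^2$. Let $Z_0(y)=1$, and define $Z_i(y)$ as follows. Run the process from $y$ until it ends or an offer is retained. If it ends, return the payoff. If an offer $G$ is retained at $y'$, make $N$ independent moves from $y'$. Assign to each its payoff if it ends, and otherwise an independent copy of $Z_{i-1}$ at the new state. Return the maximum of $G$ and the average of these $N$ numbers.

Put $w_i=\mathbb EZ_i$. Since $Z_1\le Z_0$ and the construction is monotone, the laws of $Z_i(y)$ decrease stochastically in $i$. Thus $w_J\le w_{J-1}$. If $b(y)$ is the probability that the offer at $y$ is retained, then
$$w_J\ge b\,(\rho+Sw_{J-1})+(1-b)(\rho+Sw_J)\ge\rho+Sw_J.$$

Let $\Pi$ be the kernel giving the state of the first retained offer. The average in the definition of $Z_i$ has standard deviation at most $N^{-1/2}$. By Jensen's inequality and induction,
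$$0\le w_i-v^\circ\le\Pi\big(S(w_{i-1}-v^\circ)+N^{-1/2}\big).$$
Now $(\Pi S)^i\Pi1$ is the probability that at least $i+1$ offers are retained. Iteration and Markov's inequality give
$$0\le w_J-v^\circ\le3k^2N^{-1/2}+6k^2/J=3/k.$$
So $w=w_J$ has the stated properties. Computing $Z_J$ takes at most $N^J$ runs, each using on average at most $2h(1+3k^2)+N$ draws. ∎

The cost in Lemma 4.4 is linear in $h$ but grows very fast with the accuracy. We therefore use the lemma only to improve an approximation by a fixed factor.

Let $S$ satisfy (2), let $|g|\le1$, and let $V$ be the bounded solution of
$$V=\max\{g,SV\}.\tag{4}$$
Let $(Y_t)$ be the chain with kernel $S$, and let $\sigma$ be its first entrance time into $\{V=g\}\cup\{\dagger\}$. We call a bounded function $\Psi$ *$\delta$-accurate* if, for all $y$,
$$|V(y)-\Psi(y)|\le\delta,\qquad\mathbb E_y\sum_{t<\sigma}|S\Psi-\Psi|(Y_t)\le\delta.\tag{5}$$
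The second condition lets us replace the residual problem by one with bounded payoffs. The time $\sigma$ is used only in the analysis.

**Lemma 4.5.** *Let $\Psi$ be $\delta$-accurate, let $R\ge2$ be an integer, and put $M=32R$. Suppose that at each state we can draw $\widehat G$ and $\widehat r$ with*
$$\mathbb P\Big(\Big|\widehat G-\frac{g-\Psi}{\delta}\Big|>\frac1M\Big)\le\frac1{Mh},\qquad\mathbb E\Big|\widehat r-\frac{S\Psi-\Psi}{\delta}\Big|\le\frac1{Mh}.\tag{6}$$
*Then there is a procedure with output bounded by $M+1$ whose mean $w$ makes $\Psi+\delta w$ a $(\delta/R)$-accurate function. It uses on average at most $he^{CR^8}$ such draws and transitions of $S$.*

*Proof.* Put $U=(V-\Psi)/\delta$ and $r=(S\Psi-\Psi)/\delta$. Then $|U|\le1$ and $U=\max\{(g-\Psi)/\delta,\ r+SU\}$. In particular, $(g-\Psi)/\delta\le1$ and $r\le2$.

Let $\bar g$ be $(g-\Psi)/\delta$ clipped to $[-1,1]$, and let $\bar r$ be $r$ clipped to $[-2,2]$. Since $|U|\le1$, we still have $U=\max\{\bar g,\bar r+SU\}$. On $\{V=g\}$ we have $U=\bar g$. Elsewhere $\bar r=r=U-SU$. Clip $\widehat G$ and $\widehat r$ to the same intervals, so that (6) holds with targets $\bar g$ and $\bar r$.

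(a) *The auxiliary problem.* The offer is $\widehat G$. If it is declined, draw $\widehat r$. With probability $|\widehat r|/M$, end with payoff $M\operatorname{sign}(\widehat r)-1$. Otherwise move according to $S$, with payoff $0$ upon killing.

Put $\theta=\mathbb E|\widehat r|/M$ and $e=\mathbb E\widehat r-\bar r$. The auxiliary problem has kernel $(1-\theta)S$ and expected ending payoff $\rho=\bar r+e-\theta$. By (2), (5), and (6),
$$\sum_tS^t|e|\le\frac1M,\qquad\mathbb E_y\sum_{t<\sigma}\theta(Y_t)\le\frac{1+1/M}{M}\le\frac2M.\tag{7}$$

Let $v$ be its value. Divide the payoffs by $M+1$ and apply Lemma 4.4 with $k=3M(M+1)$. After scaling back, we have a procedure with the stated cost and range whose mean satisfies
$$|w-v|\le1/M,\qquad w\ge\rho+(1-\theta)Sw.\tag{8}$$

(b) *The first condition in (5).* Let $\bar v$ be the auxiliary value when the offers are exactly $\bar g$. By (6),
$$|v-\bar v|\le\mathbb E\sup_t|\widehat G_t-\bar g(Y_t)|\le\frac1M+\frac{2h}{Mh}=\frac3M.$$
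Moreover,
$$\rho+(1-\theta)SU=\bar r+SU+e-\theta(1+SU),\qquad0\le1+SU\le2.$$
It follows that $U+\sum_tS^t|e|$ is a supersolution of the equation for $\bar v$. Hence $\bar v\le U+1/M$.

Using the rule that stops on $\{V=g\}$, the same identity gives
$$U-\bar v\le\mathbb E\sum_{t<\sigma}(|e|+2\theta)(Y_t)\le5/M.$$
Together with (8), this yields $|U-w|\le9/M$. In particular, $|w|\le2$.

(c) *The second condition in (5).* Put $r'=r+Sw-w$. Outside $\{V=g\}$, inequality (8) gives
$$r'\le-e+\theta(1+Sw)\le|e|+3\theta.$$
By (7), $\mathbb E\sum_{t<\sigma}(r')^+(Y_t)\le7/M$.

On the same set, $r'=(U-w)-S(U-w)$. Telescoping gives $\mathbb E\sum_{t<\sigma}r'(Y_t)\ge-18/M$. Since $|r'|=2(r')^+-r'$, we conclude that
$$\mathbb E\sum_{t<\sigma}|r'|(Y_t)\le32/M=1/R.\qquad∎$$

For $h\ge2$, define
$$\beta(h)=C_*\frac{\log h}{\log\log(16h)},$$
where $C_*$ is a sufficiently large absolute constant. Then $\beta(h)\ge3$, and $C^{\beta(h)}=h^{o(1)}$ as $h\to\infty$.

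**Proposition 4.6.** *Let $h\ge2$ and $\beta=\beta(h)$. Suppose that $S$ satisfies (2) and can be sampled with $C$ queries. If $|g|\le1$ and $g$ is $(\Gamma,\beta)$-computable, then the solution $V$ of (4) is $(hC^\beta\Gamma,\beta)$-computable.*

*Proof.* Put $R=\max\{2,\lfloor(\log h)^{1/16}\rfloor\}$ and $M=32R$. Given $\varepsilon\le1$, let $n$ be the least integer with $R^n\varepsilon/2\ge1$. Set $\delta_i=R^{n-i}\varepsilon/2$.

The function $\Psi_0=0$ is $\delta_0$-accurate. We use Lemma 4.5 to construct $\delta_{i+1}$-accurate functions $\Psi_{i+1}=\Psi_i+\delta_iw_i$. Let $q_i\ge1$ bound the expected cost of one sample of mean $w_i$.

We have $\Psi_i/\delta_i=\sum_{j<i}R^{i-j}w_j$. Averaging
$$\big\lceil(M+1)^2s^{-2}(2R^2)^{i-j}\big\rceil\tag{9}$$
samples for each $j<i$ gives an unbiased estimate of $\Psi_i/\delta_i$ with variance at most $s^2$. The same holds for $S\Psi_i/\delta_i$ if each sample is preceded by an independent transition.

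Take $s=1/(4M^2h)$. Estimate $g$ with error $\delta_i/(2M)=\delta_{i+1}/64$ and failure probability $1/(2Mh)$, by Lemma 4.3(i). Chebyshev's inequality then gives (6). Absorbing powers of $M$ into a factor $\Lambda=e^{CR^8}$, we may take
$$q_i=a\,\delta_{i+1}^{-\beta}+h^3\Lambda\sum_{j<i}(2R^2)^{i-j}q_j,\qquad a=h\Lambda C^\beta\log(2h)\,\Gamma.$$

By the choice of $R$, we have $\log R\ge C^{-1}\log\log(16h)$ and $\log\Lambda\le C\sqrt{\log h}$. For large $C_*$ it follows that $2R^{2-\beta}\le1/(4h^3\Lambda)$. Hence
$$h^3\Lambda\sum_{l\ge1}(2R^{2-\beta})^l\le\tfrac12,$$
and induction gives $q_i\le2a\,\delta_{i+1}^{-\beta}$.

Finally, estimate $\Psi_n$ by (9) with $s=1$. The root mean square distance to $V$ is at most $2\delta_n=\varepsilon$. The cost is at most $CR^4a\,\delta_n^{-\beta}$. Since $R^4\Lambda\log(2h)\le C^\beta$, the result follows. ∎

## 5. The unconstrained problem and its complexity

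The main result of this section is Theorem 5.4. It needs three auxiliary results. Lemmas 5.1 and 5.2 give the upper bound, and Lemma 5.3 gives the lower bound.

Fix a cost $c$ satisfying Assumption B and a number $s\in[0,1[$. Give the controller of the chain a stock of tokens. An intervention uses one token. A passive step uses one with probability $s$, independently of everything else. Once no token is left, only the passive action is allowed.

Let $V_n$ be the minimal cost with $n$ tokens, and put $S=(1-s)P_0$. Then $V_0=\sum_tP_0^tc(\cdot,0)$ and
$$V_{n+1}=\min\{g_n,\ c(\cdot,0)+sP_0V_n+SV_{n+1}\},\qquad g_n=\min_{a\ne0}\{c(\cdot,a)+P_aV_n\}.\tag{10}$$
By monotonicity, $0\le V_{n+1}\le V_n\le1$.

**Lemma 5.1.** *Suppose that $S$ satisfies (2) with $h\ge2$, and put $\beta=\beta(h)$. Then $V_n$ is $(\Gamma_n,\beta)$-computable, where*
$$\Gamma_n=CH\big(C^\beta hm\log(2m)\big)^n.$$

*Proof.* A passive trajectory takes on average at most $CH$ queries. By the Markov property, its total cost $\zeta$ satisfies
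$$\mathbb E\zeta^2\le2\,\mathbb E\sum_tc(Y_t,0)V_0(Y_t)\le2.$$
Averaging proves the claim for $n=0$.

Assume the claim for $n$, and put $u_n=\sum_tS^t\big(c(\cdot,0)+sP_0V_n\big)$, which takes values in $[0,1]$. This is the expected passive cost up to the first loss of a token, plus the expectation of $V_n$ at the next state. By Lemma 4.3, the function $g=(u_n-g_n)/2$ is $(C^\beta m\log(2m)\Gamma_n,\beta)$-computable, and $|g|\le1$.

By (10), the function $(u_n-V_{n+1})/2$ solves (4) for this $g$. Proposition 4.6 and a subtraction complete the induction. ∎

**Lemma 5.2.** *Suppose that Assumption C holds and $c=c_0$. Put $\widetilde L=L+sH$. For $k\in\mathbb N$ and $n=\lceil\widetilde L\rceil+k$,*
$$0\le FV_n-W\le(1+1/\widetilde L)^{-k}\quad\text{on }\mathbf X.$$

*Proof.* The first inequality follows from Lemma 4.1.

Run the optimal policy $f$ with unlimited tokens, and let $N$ be the number used. Following $f$ while tokens remain, and staying passive afterwards, gives $FV_n\le W+\mathbb P(N\ge n)$.

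After a token is used, the chain restarts from $F(\cdot|x')$ for some $x'\in\mathbf X$. The expected number of further tokens is then at most $\widetilde L$. Thus $a_k=\mathbb E(N-k)^+$ satisfies $a_0\le\widetilde L$ and
$$a_k\le\widetilde L\,\mathbb P(N\ge k)=\widetilde L(a_{k-1}-a_k),\qquad k\ge1.$$
Therefore $a_k\le\widetilde L(1+1/\widetilde L)^{-k}$. Markov's inequality gives $\mathbb P(N\ge n)\le a_k/\lceil\widetilde L\rceil$. ∎

**Lemma 5.3.** *Let $n\ge0$ and $\ell\ge1$ be integers, let $\varrho\in\,]0,1]$, and let $L>H/\ell$. Put $\gamma=H/(H+\ell)$, and suppose that*
$$2\varepsilon<\varrho\Big(\frac H{H+1}\Big)^2\gamma^{n+1}.\tag{11}$$
*There is a family of models in dimension two, without boundary and satisfying Assumptions A and B, with the following properties.*

(i) *Each model has a nonrandomized stationary strategy $f$, optimal from every state, with $\mathcal N(f,\cdot)\le L$ and $\mathcal N(f,x_0)\le\varrho n$.*

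(ii) *Estimating $W(x_0)$ within $\varepsilon$ on this family costs at least $\frac12(m-1)^n\ell^{n+1}$ queries.*

*Proof.* Take $\alpha=1$ and $K=H$. The state space is a finite union of disjoint horizontal open strips, and the flow is horizontal with unit speed. There is an initial strip containing $x_0$, a terminal strip, and one strip for each word of length at most $n$ over the alphabet $\{1,\dots,m-1\}\times\mathbb Z_\ell$.

Every jump lands at a fixed point of its target strip. For a small $\Delta>0$, the *phase* of a point with abscissa $t$ is $\lfloor t/\Delta\rfloor \bmod\ell$. The running cost is $0$ on the terminal strip and $H/(H+1)$ elsewhere. So $c_0\le1/(H+1)$, and Assumption B holds.

The *reference model* has only the following jumps.

- From the initial strip, under every action, the process jumps at rate $K$. It goes to the empty word with probability $\varrho$, and to the terminal strip otherwise.
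- From a word of length less than $n$, at phase $i$, an action $a\neq0$ causes a jump at rate $K$ that appends the letter $(a,i)$.

All strategies have the same cost in this model.

A *cell* is a word of length $n$ together with a phase. There are $(m-1)^n\ell^{n+1}$ cells. For each cell we form a *modified model*, in which the process jumps from that cell to the terminal strip at rate $K$, under every action.

In a modified model, let $f$ intervene exactly when the current word is a proper prefix of the chosen word and the jump would append the correct letter. This strategy makes each correct jump at the largest possible rate and makes no wrong jump. Since landing points are fixed, backward induction on the length of the word shows that $f$ is optimal.

For each of the $n+1$ required jumps, the cumulative intensity over a time $t$ differs from $Kt/\ell$ by at most $K\Delta$. So the expected discount factor of each waiting time tends to $\gamma$ as $\Delta\to0$, uniformly in the starting point. Since $\gamma/(1-\gamma)=H/\ell<L$, property (i) holds for small $\Delta$. In the reference model the passive strategy gives (i).

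The difference between the two values at $x_0$ tends to the right-hand side of (11). For small $\Delta$ it exceeds $2\varepsilon$.

Runs of an algorithm on the reference model and on a modified model can be coupled to agree until the chosen cell is queried. Both succeed with probability at least $3/4$, and their sets of correct answers are disjoint. Hence, on the reference model, each cell is queried with probability at least $1/2$. Summing over the cells proves (ii). ∎

Let $\operatorname{Comp}(\varepsilon)$ be the least cost of estimating $W(x_0)$ within $\varepsilon$ on the class of all models, in all dimensions, that satisfy Assumptions A–C with given $m$, $H$, and $L$. Let $e^-$ and $e^+$ be the lower and upper limits of $\log\operatorname{Comp}(\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\to0$.

**Theorem 5.4.** *The following assertions hold.*

(i) *There are absolute constants $C$ and $\varepsilon_0>0$ such that, for $m\ge2$, $1\le L\le H$, and $\varepsilon\le\varepsilon_0$,*
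$$\Big(\frac{mH}L\Big)^{C^{-1}L\log(1/\varepsilon)}\le\operatorname{Comp}(\varepsilon)\le\Big(\frac{mH}L\Big)^{CL\log(1/\varepsilon)}.$$

(ii) *As $H/L\to\infty$, uniformly in $m\ge2$ and $L\ge1$,*
$$e^\pm=(1+o(1))\,\frac{\log(mH/L)}{\log(1+1/L)}.$$

*Proof.* Write $r=H/L$.

*Upper bounds.* Put $\omega=2+\log r$, $h=\omega r$, $s=1/h$, and $\beta=\beta(h)$. Then (2) holds, and $\widetilde L=L(1+1/\omega)$. Take
$$n=\lceil\widetilde L\rceil+\Big\lceil\frac{\log(2/\varepsilon)}{\log(1+1/\widetilde L)}\Big\rceil.\tag{12}$$
By Lemma 5.2, $0\le FV_n-W\le\varepsilon/2$. By Lemmas 5.1 and 4.3(iii), we obtain $FV_n(x_0)$ with root mean square error $\varepsilon/4$ at cost $\Gamma_n(C/\varepsilon)^\beta$. By Chebyshev's inequality, this estimates $W(x_0)$ within $\varepsilon$.

We have $n\le CL\log(1/\varepsilon)$, $\beta\le C\log(mr)$, and $H\le(mr)^{L+1}$. This gives the upper bound in (i). It also gives
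$$e^+\le\beta+\frac{\log\big(C^\beta hm\log(2m)\big)}{\log(1+1/\widetilde L)}.\tag{13}$$
As $r\to\infty$, the terms $\beta$, $\log\omega$, and $\log\log(2m)$ are $o(\log(mr))$, uniformly in $m$. By concavity, $\log(1+1/\widetilde L)\ge\log(1+1/L)/(1+1/\omega)$. Since $\log(1+1/L)\le1$, the upper bound in (ii) follows.

*Lower bounds.* Apply Lemma 5.3 with $\varrho=1$ and $\ell=\lfloor r\rfloor+1$. Let $n$ be the largest integer with $\gamma^{n+1}>8\varepsilon$, so that (11) holds. We have
$$(m-1)\ell\ge\max\{2,mr/2\}\ge\sqrt{mr},\qquad\log\frac1\gamma\le\Big(1+\frac1r\Big)\log\Big(1+\frac1L\Big),$$
and $n\ge\log(1/(8\varepsilon))/\log(1/\gamma)-2$. Both lower bounds follow. ∎

The estimates of $V_n$ also yield a strategy.

**Proposition 5.5.** *Under Assumptions A–C, for each $\varepsilon\in\,]0,1]$ there is a randomized stationary strategy $\pi$ with $\mathcal V_0(\pi,x)\le W(x)+\varepsilon$ for all $x\in\mathbf X$. An action with law $\pi(\cdot|y)$ can be drawn with $O(\varepsilon^{-\bar e})$ queries. Here $\bar e$ is the right-hand side of (13), and the implied constant depends only on $m$, $H$, and $L$.*

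*Proof.* Take $s$ and $n$ as in the proof of Theorem 5.4. At $y$, estimate each $c_0(y,a)+P_aV_n(y)$ with root mean square error $\varepsilon/(4mH)$, and choose an action with the smallest estimate. Let $\pi(\cdot|y)$ be its law. Lemmas 5.1 and 4.3, with (12), give the cost.

By (10) and $V_n\le V_{n-1}$, we have $\min_a\{c_0(\cdot,a)+P_aV_n\}\le V_n$. Hence
$$\sum_a\pi(a|y)\big[c_0(y,a)+P_aV_n(y)\big]\le V_n(y)+\frac{\varepsilon}{2H}.$$
Integrating against $\nu_{\pi,x}$ and using (1) gives $\mathcal V_0(\pi,x)\le FV_n(x)+\varepsilon/2\le W(x)+\varepsilon$. ∎

## 6. The constrained problem and its complexity

Theorem 6.2 treats general constraints when Assumption C holds for every combination of the costs. Theorem 6.3, the main result of this section, replaces Assumption C by a budget from the initial state. Both use the following standard duality argument.

**Lemma 6.1.** *Let $\mathcal D\subset[0,R]^{k+1}$ be convex, and let $0<\eta\le1\le R$. Given $b_1,\dots,b_k$, put*
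$$v(t)=\inf\{z_0:\ z\in\mathcal D,\ z_j\le b_j+t,\ 1\le j\le k\},$$
*and suppose that $v(0)<\infty$. Suppose also that, for every probability vector $\mu$, the number $\psi(\mu)=\inf_{z\in\mathcal D}\mu\cdot z$ can be estimated within $\eta/6$ at cost $q$.*

*Then, at cost $O\big(q(R/\eta)^k\log(2R/\eta)\big)$, one obtains $Z$ such that $v(\eta)-\eta\le Z\le v(0)$ with probability at least $3/4$. The implied constant depends only on $k$.*

*Proof.* By the minimax theorem,
$$\Phi(b_0):=\inf_{z\in\mathcal D}\max_{0\le j\le k}(z_j-b_j)=\max_\mu\Big\{\psi(\mu)-\sum_{j=0}^k\mu_jb_j\Big\}.$$
The function $\psi$ is $R$-Lipschitz for the $\ell^1$ norm. Take medians of estimates on a grid of $O((R/\eta)^k)$ points. With probability at least $3/4$, this determines $\psi$ uniformly within $\eta/3$. It therefore gives a function $\widehat\Phi$ with $|\widehat\Phi-\Phi|\le\eta/3$.

Let $Z=\inf\{b_0\in[0,R]:\widehat\Phi(b_0)\le\eta/3\}$. Since $\Phi(v(0))\le0$, we have $Z\le v(0)$. By continuity, $\Phi(Z)\le2\eta/3<\eta$. Hence $v(\eta)\le Z+\eta$. ∎

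**Theorem 6.2.** *Suppose that Assumptions A and B hold and that the constrained problem is feasible. Suppose also that every convex combination of $c_0,\dots,c_p$ satisfies Assumption C with the same $L$, as is always the case for $L=H$. Then one can compute $Z$ such that, with probability at least $3/4$,*
$$\operatorname{val}(\varepsilon)-\varepsilon\le Z\le\operatorname{val}(0).$$
*For fixed $m$, $p$, $H$, and $L$, the cost is at most $\varepsilon^{-(e^++p+o(1))}$ as $\varepsilon\to0$.*

*Proof.* By Lemma 4.1, the vectors $(\mathcal V_j(u,x_0))_{0\le j\le p}$ form a convex subset of $[0,H]^{p+1}$. For this set, $\psi(\mu)$ is the unconstrained value for the cost $\sum_j\mu_jc_j$, which satisfies Assumptions B and C. Apply Lemma 6.1. ∎

**Theorem 6.3.** *Fix $m\ge2$ and $B>0$, and consider the models satisfying Assumptions A and B. The following assertions hold as $H\to\infty$.*

(i) *Fix $p,n\in\mathbb N$ and $\eta\in\,]0,1]$, and put $\tau=B/(n+1)$. If the problem with budget $B$ is feasible, then $H^{n+1+o(1)}$ queries suffice to compute $Z$ such that, with probability at least $3/4$,*
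$$\operatorname{val}_B(\tau+\eta)-\eta\le Z\le\operatorname{val}_B(0)+\tau.$$

(ii) *Fix $\varepsilon\in\,]0,1/2[$ such that $B/(2\varepsilon)$ is not an integer. The least worst-case cost of estimating*
$$\inf\{\mathcal V_0(u,x_0):\ u\in\mathcal U,\ \mathcal N(u,x_0)\le B\}$$
*within $\varepsilon$ is $H^{\lceil B/(2\varepsilon)\rceil+o(1)}$.*

*Proof of item* (i). Consider the policies that intervene at most $n$ times almost surely. Let $\mathcal D_n$ be the set of their vectors of costs and activity, for the chain started from $F(\cdot|x_0)$. This set is convex. It lies in $[0,2n+1]^{p+2}$, because each intervention and each passive stretch costs at most one on average.

For this set, $\psi(\mu)=FV_n(x_0)$, where $s=0$ and $c$ is the corresponding convex combination of $c_0,\dots,c_p$ and $I_{\{a\ne0\}}$. This cost satisfies Assumption B. By Lemma 5.1 with $h=H+1$, any fixed accuracy for $\psi(\mu)$ costs $H^{n+1+o(1)}$ queries.

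Apply Lemma 6.1 with bounds $B_j+\tau$ for the costs, bound $B$ for the activity, and tolerance $\eta'=\eta B/(1+B)$. We obtain $Z$ with $v(\eta')-\eta'\le Z\le v(0)$. It remains to compare $v$ with $\operatorname{val}_B$.

By Lemma 4.1, a feasible strategy corresponds to a policy with at most $B$ interventions on average. Modify this policy so that it becomes passive forever when it is about to make intervention number $n+1$. By Markov's inequality this happens with probability at most $\tau$. Each cost increases by at most $\tau$, and the activity does not increase. Therefore $v(0)\le\operatorname{val}_B(0)+\tau$.

Conversely, take a policy that is feasible for $v(\eta')$. Mix it with the passive policy, giving the latter weight $\eta'/(B+\eta')$. The activity becomes at most $B$, and each cost increases by at most $\eta'/B$. By Lemma 4.1 the resulting vector is attained in $\mathcal U$. Since $\eta'+\eta'/B=\eta$,
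$$\operatorname{val}_B(\tau+\eta)\le v(\eta')+\eta'/B\le Z+\eta.$$

*Proof of item* (ii). Put $n=\lfloor B/(2\varepsilon)\rfloor$, so that $n+1=\lceil B/(2\varepsilon)\rceil$ and $\tau<2\varepsilon$. Apply (i) with $p=0$ and $\eta=\varepsilon-\tau/2$. Then $Z-\tau/2$ estimates the value within $\varepsilon$, which proves the upper bound.

For the lower bound, let $\varrho=\min\{1,B/n\}$, with $\varrho=1$ if $n=0$. Then $\varrho>2\varepsilon$ and $\varrho n\le B$. Take $\ell=\lceil H/\log H\rceil$ and any $L>H/\ell$ in Lemma 5.3. Since $\gamma\to1$, condition (11) holds for large $H$.

In that family the optimal unconstrained strategies respect the budget, so the constrained value equals $W(x_0)$. The cost is therefore at least $\ell^{n+1}/2=H^{n+1-o(1)}$. ∎

*Example.* Consider a system with any number of interacting components and no boundary. It degrades along the flow and through shocks of rate at most $K$. Its running cost lies in $[0,\alpha H/(H+1)]$, where $H=K/\alpha\ge3$. The only intervention orders a repair, which occurs at rate $K$ and may change the state according to any kernel.

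Suppose first that an outstanding order costs an additional $K/3$ per unit time, that is, $1/3$ per repair on average. Then Assumption C holds with $L=3$. By Theorem 5.4, the exponent of $1/\varepsilon$ is at most $(1+o(1))\log H/\log(4/3)$ as $K\to\infty$. At a fixed small $\varepsilon$, the cost is polynomial in $H$ with degree $O(\log(1/\varepsilon))$.

Suppose instead that repairs are free but their expected discounted number may not exceed $3$. Theorem 6.3 gives the cost $H^{\lceil3/(2\varepsilon)\rceil+o(1)}$, for $\varepsilon<1/2$ with $3/(2\varepsilon)$ not an integer. No smaller degree is valid for all models satisfying Assumptions A and B.
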